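\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\slope}{\operatorname{sl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Convergence and mode collapse of Wasserstein GANs:\\ a geometric criterion for the dual flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wasserstein GAN training in the ideal model of Turinici: the generator is an arbitrary probability law, the discriminator is an arbitrary Lipschitz function and the learning rate tends to zero. The loss is bilinear, so one expects oscillations, which a decay of the discriminator should damp. We characterize the compact data spaces on which this is true. They are those containing no subset of the real line of positive length, up to a quadratic error in the distances. On these spaces, which include all H\"older metrics, training is stable, and with any positive decay it converges exponentially from every initial state to every target. On all other spaces there is an unstable equilibrium, whatever the decay. On a Euclidean convex body we prove more: for any positive target density and any finite sum of Dirac masses, training started arbitrarily close to the equilibrium can collapse onto that sum. It does so for all small learning rates, with every step uniquely determined, and at the fastest possible exponential rate.
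\end{abstract}

\section{Introduction}

Generative Adversarial Networks (GANs) often fail to converge, and often suffer a mode collapse, in which the generator produces only a few distinct samples. One would like to know whether these failures come from the networks and the step size or from the adversarial protocol itself. To separate the two, Turinici~\cite{turinici} removed the networks from the Wasserstein GAN (W-GAN) of~\cite{wgan} and let each player move in its natural metric space. He called the small learning rate limits \emph{dual flows}. He argued informally that collapse must be caused by large steps, a weak generator or numerical traps.

In this work we settle the question of stability for this model. Theorem~\ref{thm:main} gives a necessary and sufficient condition on the data space for all equilibria to be stable. Theorem~\ref{thm:collapse} shows that, for the Euclidean distance, the protocol itself produces mode collapse. Corollary~\ref{cor:scheme} and Remark~\ref{rem:metrics} show that an arbitrarily small change of the distance, together with any decay of the discriminator, gives global convergence.

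\subsection{Motivation: oscillation or collapse}

The usual picture of W-GAN training is the oscillator $\dot x=-y$, $\dot y=x-\lambda y$. Here $x$ is the error of the generator, $y$ is the discriminator and $\lambda\ge0$ is a damping. Its energy $x^2+y^2$ never increases.

The following heuristic shows what this picture leaves out. If the generator is a Dirac mass at $p$ and the target has full support, the best discriminator update is a multiple of $-d(\cdot,p)$. It rewards a move in any direction, including away from the data. A moving atom carries this peak along and is pushed from behind by the earlier updates. Its error $a$ and its speed $s$ may then obey $\dot a=s$, $\dot s=a-\lambda s$, which is a saddle. To keep moving in this way the atom needs a path along which shortcuts gain almost nothing. We will see that such paths, possibly with gaps, are the only obstruction to stability.

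\subsection{Mathematical setting}

Let $(\Omega,d)$ be a compact metric space of diameter $D>0$. Lipschitz functions $\ell$ on $\Omega$ are taken modulo constants, and $\|\ell\|$ is the Lipschitz constant. When values are needed we normalize $\ell$ at a base point. We write $\ip{\ell}{x}=\int\ell\,dx$. For a measure $x$ of zero mass, $\|x\|=\max_{\|\varphi\|\le1}\ip{\varphi}{x}$, and a maximizer is called a \emph{potential} of $x$. The completion for this norm is the Lipschitz-free space $\mathcal F$. By Kantorovich--Rubinstein duality~\cite{villani}, the $1$-Wasserstein distance is $W(\mu,\nu)=\|\mu-\nu\|$.

Fix a target law $\mu_*$. To a generator $\mu$ we associate $x=\mu-\mu_*$ and $a=\|x\|$. A \emph{training sequence} with learning rate $\tau>0$ and decay $\lambda\ge0$ satisfies, with $q=e^{-\lambda\tau}$,
\begin{align}
\ell_{n+1}&\in\operatorname*{argmin}_{\ell}\ \frac{\|\ell-q\ell_n\|^2}{2\tau}-\ip{\ell}{\mu_n-\mu_*},\label{eq:disc}\\
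\mu_{n+1}&\in\operatorname*{argmin}_{\mu}\ \frac{W(\mu,\mu_n)^2}{2\tau}+\ip{\ell_{n+1}}{\mu-\mu_*}.\label{eq:gen}
\end{align}
For $\lambda=0$ this is exactly the scheme of~\cite{turinici}. The factor $q$ models weight decay. The equilibrium is $(\mu,\ell)=(\mu_*,0)$.

\section{Theoretical results}

\subsection{Motivation and literature review}

The convergence theorem of~\cite{turinici} concerns bounded time intervals. It assumes a loss bounded below and compact bounded sublevel sets, and for infinite $\Omega$ the W-GAN has neither property. The local stability of parametrized GANs was studied by linearization in~\cite{nk,mgn}, where W-GANs that oscillate without converging can be found. The convergence results with a fast or optimal discriminator in~\cite{heusel,chu} need a smoothness that $W$ does not have.

In metric spaces, Isobe and Shimoyama~\cite{is} and Conger, Hoffmann and Savar\'e~\cite{chs} construct descent--ascent flows through evolution variational inequalities. For convex--concave losses these flows are nonexpansive, so equilibria are stable. The constructions use a Hilbert-like convexity of the squared distance, which is absent here. Theorem~\ref{thm:collapse} shows that the conclusion fails too, although our loss is affine along the geodesics $(1-t)\mu+t\nu$ and $(1-t)\ell+t\ell'$.

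We borrow three ideas. The use of the squared slopes as a Lyapunov function is classical for smooth games; see~\cite{seung}, and~\cite{cai} on manifolds. The representation of a curve of laws by random chains comes from Lisini~\cite{lisini} and, for $W$, from Abedi, Li and Schultz~\cite{als}. Finally, Aliaga, Gartland, Petitjean and Proch\'azka~\cite{agpp} proved that all Lipschitz curves in $\mathcal F$ are differentiable almost everywhere exactly when $\Omega$ is purely $1$-unrectifiable. This gives our Lemma~\ref{lem:diff} for such spaces, and our Lemma~\ref{lem:chain} is a second order relative of their Lemma~2.5. The condition that governs training is strictly weaker than theirs, and it is not a bi-Lipschitz invariant.

\subsection{Basic reminders}

The slope of the discriminator's loss is $a$. The slope of the generator's loss is
\[
\slope(\mu,\ell)=\sup_{\nu\ne\mu}\frac{\ip{\ell}{\mu-\nu}^+}{W(\mu,\nu)}\le\|\ell\|.
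\]
It is lower semicontinuous for weak convergence of $\mu$ and uniform convergence of $\ell$. It is also the least $s\ge0$ such that
\begin{equation}\label{eq:slope}
\ell(z)-\ell(z')\le s\,d(z,z')\qquad(z\in\operatorname{supp}\mu,\ z'\in\Omega).
\end{equation}
For one direction, integrate \eqref{eq:slope} against an optimal plan. For the other, move the mass of a small ball around $z$ to $z'$.

The solutions of \eqref{eq:disc} are exactly
\begin{equation}\label{eq:update}
\ell_{n+1}=q\ell_n+\tau a_n\varphi_n,\qquad \varphi_n\text{ a potential of }x_n.
\end{equation}
Problem \eqref{eq:gen} has a solution by compactness. Put $s_{n+1}=W(\mu_{n+1},\mu_n)/\tau$. Comparing $\mu_{n+1}$ with $(1-h)\mu_{n+1}+h\nu$ and letting $h\downarrow0$ gives
\[
\ip{\ell_{n+1}}{\mu_{n+1}-\nu}\le s_{n+1}\big(W(\nu,\mu_n)-\tau s_{n+1}\big).
\]
Therefore
\begin{equation}\label{eq:opt}
\slope(\mu_{n+1},\ell_{n+1})\le s_{n+1},\qquad
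\ip{\ell_{n+1}}{\mu_n-\mu_{n+1}}\ge\tau s_{n+1}^2 .
\end{equation}
In particular $s_{n+1}\le\slope(\mu_n,\ell_{n+1})$. Hence $s_{n+1}\le\|\ell_{n+1}\|$, and $s_{n+1}\le s_n+\tau D$ for $n\ge1$.

\subsection{Definition and existence of the dual flows}

\begin{definition}
Let $(\mu_t,\ell_t)$ be a locally Lipschitz curve. Put $s_t=\slope(\mu_t,\ell_t)$ and $L_t=e^{\lambda t}\ell_t$. The curve is a \emph{dual flow} if, for all $r<t$,
\begin{align}
\|L_t-L_r\|&\le\int_r^te^{\lambda u}a_u\,du,&
\int_r^t\ip{dL_u}{x_u}&=\int_r^te^{\lambda u}a_u^2\,du,\tag{D}\label{D}\\
W(\mu_r,\mu_t)&\le\int_r^ts_u\,du,&
-\int_r^t\ip{\ell_u}{dx_u}&=\int_r^ts_u^2\,du.\tag{G}\label{G}
\end{align}
The integrals involving $dL$ and $dx$ are Riemann--Stieltjes integrals.
\end{definition}

For $\lambda=0$ these are the equality cases of Young's inequality in the energy dissipation inequality of~\cite{turinici}, so the two definitions agree. Dual flows can be concatenated.

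\begin{remark}\label{rem:crit}
To prove \eqref{G} it suffices to find a locally bounded measurable $\bar s\ge s$ such that, on all intervals, $W(\mu_r,\mu_t)\le\int_r^t\bar s$ and $-\int_r^t\ip{\ell}{dx}\ge\int_r^t\bar s^2$. Indeed, at almost every $t$ the derivative of $-\int\ip{\ell}{dx}$ is
\[
\lim_{h\downarrow0}\ip{\ell_t}{x_t-x_{t+h}}/h\le s_t\bar s_t .
\]
It follows that $s=\bar s$ almost everywhere and that the derivative equals $s^2$.
\end{remark}

\begin{proposition}\label{prop:limit}
Consider training sequences with $\tau\to0$, with bounded $\|\ell_0\|$ and possibly varying targets. Along a subsequence the targets converge and the affine interpolants converge to a dual flow on $[0,\infty)$. The convergence is locally uniform in time, for $W$ and the supremum norm.
\end{proposition}

\begin{proof}
On bounded time intervals $\|\ell_n\|$ and $s_n$ are bounded and the interpolants are equi-Lipschitz, so the Arzel\`a--Ascoli theorem applies. Since $s_n-Dn\tau$ is nonincreasing, Helly's theorem lets us assume that $s_{\lceil t/\tau\rceil}\to\bar s_t$ for $t>0$. Then $W(\mu_r,\mu_t)\le\int_r^t\bar s$, and $s\le\bar s$ by \eqref{eq:opt} and lower semicontinuity.

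The Stieltjes integrals pass to the limit. Indeed, replacing them by Riemann sums of mesh $h$ costs $O(h)$ uniformly in $\tau$, and the sums over a fixed partition converge. Thus \eqref{eq:update} gives \eqref{D}, while \eqref{eq:opt} and Remark~\ref{rem:crit} give \eqref{G}.
\end{proof}

\subsection{Stability and convergence}

\begin{definition}
A \emph{nearly straight set} in $\Omega$ is given by a compact set $K\subset\R$ of positive Lebesgue measure, a map $\gamma:K\to\Omega$ and a constant $\kappa>0$ such that
\[
|p-w|-\kappa|p-w|^2\le d(\gamma(p),\gamma(w))\le|p-w|\qquad(p,w\in K).
\]
\end{definition}

The relevant assumption on the data space is:
\begin{itemize}
\item[\bf(A)] $\Omega$ contains no nearly straight set.
\end{itemize}
Put $c_\lambda=\frac12\min(\lambda,1/\lambda)$, with $c_0=0$.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a compact metric space and $\lambda\ge0$.
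\begin{enumerate}
\item Suppose that {\bf(A)} holds. Then for every target and every dual flow, $a_t^2+s_t^2$ is nonincreasing and
\begin{equation}\label{eq:decay}
W(\mu_t,\mu_*)^2+s_t^2\le3e^{-c_\lambda t}\big(W(\mu_0,\mu_*)^2+\|\ell_0\|^2\big).
\end{equation}
If $\lambda>0$, then $\|\ell_t\|$ also tends to zero exponentially.
\item Suppose that {\bf(A)} fails. Then there are a target $\mu_*$ and $b>0$ with the following property. For every $\eps>0$, some dual flow with $W(\mu_0,\mu_*)+\|\ell_0\|\le\eps$ reaches $W(\mu_t,\mu_*)\ge b/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 is proved in Appendix~\ref{app:unstable}. For part 1 we use two facts from Appendix~\ref{app:reg}. On bounded intervals $s_t-Ct$ is nonincreasing for some $C$ (Lemma~\ref{lem:mono}). Under {\bf(A)}, the curve $x_t$ is differentiable almost everywhere in the norm of $\mathcal F$ (Lemma~\ref{lem:diff}).

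Let $r>0$ be a point where $x$, $a$ and $s$ are differentiable, let $t=r+h$, and set
\[
J=-\int_r^t\ip{L_u-L_r}{dx_u}=\int_r^t\ip{dL_u}{x_u-x_t}.
\]
The equality is an integration by parts. By \eqref{G} and the definition of $s_r$,
\[
J\ge\int_r^ts_u\big(e^{\lambda u}s_u-e^{\lambda r}s_r\big)du
=\frac{h^2}2e^{\lambda r}\big(s_r\dot s_r+\lambda s_r^2\big)+o(h^2).
\]
Next write $x_u-x_t=(2x_u-x_t)-x_u$. Differentiability at $r$ gives $2x_u-x_t=x_{2u-t}+o(h)$, uniformly for $u\in[r,t]$. Hence, by \eqref{D},
\[
J\le\int_r^te^{\lambda u}a_u\big(a_{2u-t}-a_u\big)du+o(h^2)
=-\frac{h^2}2e^{\lambda r}a_r\dot a_r+o(h^2).
\]
So $E=(a^2+s^2)/2$ satisfies $\dot E\le-\lambda s^2$ almost everywhere. Locally $E$ is the sum of a nonincreasing function and a linear one, so upper bounds on $\dot E$ can be integrated. In particular $E$ is nonincreasing.

The function $Q=\ip{\ell}{x}$ is locally Lipschitz. It satisfies $\dot Q=a^2-s^2-\lambda Q$ by \eqref{D} and \eqref{G}, and $Q\le sa$ by the definition of the slope. With $c=c_\lambda$ and $V=E-cQ$ we get
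\begin{align*}
\dot V+cV&\le-\Big(\lambda-\frac{3c}2\Big)s^2-\frac c2a^2+c(\lambda-c)Q\\
&\le-\frac\lambda4s^2-\frac c2a^2+c\lambda\,sa\le0,
\end{align*}
because $c\le\lambda/2$ and $c\lambda\le1/2$. Since $c\le1/2$, we have $V\ge(a^2+s^2)/4$ and $V_0\le\frac34(a_0^2+\|\ell_0\|^2)$. This proves \eqref{eq:decay}. The decay of $\|\ell_t\|$ follows from the inequality in \eqref{D}.
\end{proof}

\section{Applications}

\subsection{Ground metrics that prevent collapse}

Theorem~\ref{thm:main} controls the scheme uniformly in time.

\begin{corollary}\label{cor:scheme}
Assume {\bf(A)} and $\lambda>0$. For all $R,\eta>0$ there is $\tau_0>0$ such that every training sequence with $\tau<\tau_0$ and $\|\ell_0\|\le R$, for any target, satisfies
\[
W(\mu_n,\mu_*)^2\le3(D^2+R^2)e^{-c_\lambda n\tau}+\eta\qquad\text{for all }n\ge0.
\]
\end{corollary}

\begin{proof}
For $\lambda\tau\le1$, \eqref{eq:update} gives $\|\ell_n\|\le R':=R+2D/\lambda$. Choose $T$ with $3(D^2+R'^2)e^{-c_\lambda T}<\eta$. Suppose that the bound fails at steps $n_k$ with $\tau_k\to0$. If $n_k\tau_k$ has a bounded subsequence, the limit given by Proposition~\ref{prop:limit} contradicts \eqref{eq:decay}. Otherwise restart the sequences at step $n_k-\lceil T/\tau_k\rceil$. Their limit has $\|\ell_0\|\le R'$ and $a_T^2\ge\eta$, again a contradiction.
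\end{proof}

\begin{remark}\label{rem:metrics}
A set of positive measure contains triples $p-h,p,p+h$ with $h$ arbitrarily small. A nearly straight set therefore contains triangles with two sides at most $h$ and a third side at least $2h-4\kappa h^2$. Now let $(\Omega,d_0)$ be any compact metric space.

For $d=d_0^\alpha$ with $0<\alpha<1$, which corresponds to H\"older discriminators, the third side is at most $2^\alpha h$. Hence {\bf(A)} holds.

Let $d=d_0-\eps d_0^\beta$ with $\beta>1$, where $\eps>0$ is small enough for $t-\eps t^\beta$ to increase up to twice the diameter. The third side is then at most $2h-\eps(2^\beta-2)h^\beta$, so {\bf(A)} holds if $\beta<2$. If $\beta\ge2$, any $d_0$-geodesic segment is nearly straight. Thus the exponent $2$ is sharp, and every metric is arbitrarily close, in the bi-Lipschitz sense, to one for which Corollary~\ref{cor:scheme} holds.
\end{remark}

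\subsection{Mode collapse for the Euclidean distance}

Let $\sigma>0$ solve $\sigma^2+\lambda\sigma=1$. Along any dual flow we have $\dot a\le\|\ell\|$ and $\frac d{dt}\|\ell\|\le a-\lambda\|\ell\|$. Hence $a+\sigma\|\ell\|$ grows at most like $e^{\sigma t}$, and the time in the next theorem is optimal up to the bounded term.

\begin{theorem}\label{thm:collapse}
Let $\Omega\subset\R^N$, $N\ge2$, be a convex body with the Euclidean distance, and let $\lambda\ge0$. Let $\mu_*$ be absolutely continuous with support $\Omega$, and let $\nu=\sum_im_i\delta_{p_i}$ be any finitely supported law on $\Omega$. For every small $\eps>0$ there are initial data with
\[
\|\mu_0-\mu_*\|_{TV}\le\eps,\qquad W(\mu_0,\mu_*)\le\eps,\qquad\|\ell_0\|\le\eps,
\]
and a time $T=\sigma^{-1}\log(1/\eps)+O(1)$, such that the following holds. For all small $\tau$ the training sequence is unique up to a step $n_\tau$, and
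\[
\tau n_\tau\to T,\qquad W(\mu_{n_\tau},\nu)=O(\tau)\qquad(\tau\to0).
\]
In particular every limiting dual flow satisfies $\mu_T=\nu$.
\end{theorem}

\begin{proof}
We construct a front that moves through the level sets of a potential and sweeps up all the mass that it meets.

\emph{Step 1: geometry.} Take the $p_i$ distinct and $m_i>0$. Let $\psi$ be a potential of $\mu_*-\nu$, and $h_i=\psi(p_i)$, normalized by $\min h_i=0$. Since $\mu_*$ has full support,
\[
\psi(z)=\min_i\,(h_i+|z-p_i|).
\]
Let $C_i$ be the set where $i$ is the only minimizing index. Ties occur on a Lebesgue null set because $N\ge2$, so $\mu_*(C_i)=m_i>0$. This forces $h_i-h_j<|p_i-p_j|$ for $j\ne i$. Thus $C_i$ is a relatively open neighborhood of $p_i$, star-shaped about $p_i$. The triangle inequality gives, for some $\delta\in(0,1)$:
\begin{align}
&\text{if }z\in C_i,\text{ then }\psi(z)-\psi(z')=|z-z'|\iff z'\in[p_i,z];\label{eq:ray}\\
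&\text{if }\psi(z')<h_i,\text{ then }|z'-p_i|\ge\delta\text{ and }h_i-\psi(z')\le(1-\delta)|z'-p_i|.\label{eq:sep}
\end{align}
The open set $O=\bigcup_i(\operatorname{int}C_i\setminus\{p_i\})$ has full measure in $\Omega$. For $z\in O\cap C_i$ put
\[
\Phi(z)=z+\tfrac12\operatorname{dist}(z,\R^N\setminus C_i)\,\frac{z-p_i}{|z-p_i|}\in C_i .
\]
The initial data are
\[
\mu_0=(1-\eps^2)\mu_*+\eps^2\Phi_\#\mu_*,\qquad
\ell_0=G_0\circ\psi,\qquad G_0'(v)=A_0+\eta_0v,
\]
where $A_0=\eps/2$ and $\eta_0=\delta A_0/D$. They satisfy the required bounds, and $a_0\le D\eps^2$.

Let $\beta_0=\max\psi$. For $\beta\in[0,\beta_0]$ and $z\in C_i$, let $P_\beta z$ be the point of $[p_i,z]$ at which $\psi$ is closest to $\beta$. Put
\[
\mu^\beta=(P_\beta)_\#\mu_0,\qquad\Psi(\beta)=\int|z-P_\beta z|\,d\mu_0(z).
\]
Then $\mu^{\beta_0}=\mu_0$ and $\mu^0=\nu$. Transport along the rays and the test function $\psi$ give $W(\mu^\beta,\mu^{\beta'})=|\Psi(\beta)-\Psi(\beta')|$. The function $\Psi$ is continuous. It is strictly decreasing: if $(\beta,\beta')$ contains no $h_i$, then $P_\beta\ne P_{\beta'}$ almost everywhere on $\{\beta<\psi<\beta'\}$, which has positive mass.

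\emph{Step 2: motion of the front.} Let $\alpha(y)=W(\mu^{\Psi^{-1}(y)},\mu_*)$. This function is $1$-Lipschitz and $|\alpha(y)-y|\le D\eps^2$. With $\eta_n=q^n\eta_0$ and $y_n=\Psi(\beta_n)$, define recursively
\begin{equation}\label{eq:front}
A_{n+1}=qA_n+\tau\alpha(y_n),\qquad y_{n+1}=y_n+\tau(A_{n+1}+\eta_{n+1}\beta_{n+1}).
\end{equation}
By monotonicity this determines $\beta_{n+1}\in[0,\beta_n)$ as long as $\Psi(0)-y_n\ge\tau A_{n+1}$. Let $n_\tau$ be the first index at which that inequality fails.

The recursion is an Euler scheme for
\[
\dot y=A+\eta_0e^{-\lambda t}\Psi^{-1}(y),\qquad\dot A=\alpha(y)-\lambda A,\qquad(y,A)(0)=(0,\eps/2).
\]
The right-hand side is continuous and one-sided Lipschitz, since $\Psi^{-1}$ decreases. So the solution is unique and the scheme converges to it. We have $\dot y=A+f_1$ and $\dot A=y-\lambda A+f_2$, with $0\le f_1\le\eps$ and $|f_2|\le D\eps^2$. The variables $Z=y+\sigma A$ and $Y=\sigma y-A$ satisfy
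\[
\dot Z=\sigma Z+f_1+\sigma f_2,\qquad\dot Y=-Y/\sigma+O(\eps).
\]
Hence $Z$ lies between two positive multiples of $\eps e^{\sigma t}$, and $Y=O(\eps)$. It follows that $y=(Z+\sigma Y)/(1+\sigma^2)$ reaches $\Psi(0)=W(\mu_*,\nu)+O(\eps^2)$ at a time $T=\sigma^{-1}\log(1/\eps)+O(1)$. Since $\dot y\ge A>0$, we get $\tau n_\tau\to T$. Moreover $\Psi(0)-y_{n_\tau}=O(\tau)$, and $\max_n(\beta_n-\beta_{n+1})\to0$ by uniform continuity of $\Psi^{-1}$. Take $\tau$ so small that $\beta_n-\beta_{n+1}<\delta^3/2$.

It remains to prove by induction that every training sequence satisfies, for $n\le n_\tau$,
\[
\mu_n=\mu^{\beta_n},\qquad\ell_n=G_n\circ\psi,\qquad\text{where }G_{n+1}(v)=qG_n(v)-\tau\alpha(y_n)|v-\beta_n| .
\]

\emph{Step 3: the discriminator step.} Let $\beta=\beta_n$ and $\varphi=-|\psi-\beta|$. Draw $z$ from $\mu_*$. Let $w=P_\beta z$ with probability $1-\eps^2$, and $w=P_\beta\Phi(z)$ otherwise. Then $w$ has law $\mu_n$. The two points lie in one cell $C_i$, on one half-line from $p_i$, and $\psi(w)$ is between $\psi(z)$ and $\beta$. So $\varphi(w)-\varphi(z)=|w-z|$. The coupling is therefore optimal and $\varphi$ is a potential of $x_n$.

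Any other potential $\tilde\varphi$ satisfies the same equality almost surely. By continuity and full support, it does so for every $z\in O$ with $w=P_\beta\Phi(z)$. This $w$ differs from $z$ outside the null set $\{\psi=\beta\}$. Hence $\nabla\tilde\varphi(z)=(w-z)/|w-z|=\nabla\varphi(z)$ almost everywhere, and the potential is unique. By \eqref{eq:update}, $\ell_{n+1}=G_{n+1}\circ\psi$.

\emph{Step 4: the generator step.} Now let $\beta=\beta_{n+1}$, $G=G_{n+1}$ and $s=A_{n+1}+\eta_{n+1}\beta$. The recursions for $G_n$ and $A_n$ give
\begin{equation}\label{eq:Gprime}
G'(v)=s+\eta_{n+1}(v-\beta)\ \text{ on }(0,\beta_n),\qquad -s<G'\le(1+\delta)s\ \text{ a.e. on }(0,\beta_0).
\end{equation}
The law $\mu_n$ is carried by points $z\in C_i$ with $v:=\psi(z)\le\max(\beta_n,h_i)$. We claim that for such $z$ the cost $\ell_{n+1}(z')+s|z-z'|$ has the unique minimizer $z'=P_\beta z$. Write $v'=\psi(z')$.

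If $v'\ge v$ and $z'\ne z$, then $z'$ is worse than $z$, because $G'>-s$.

If $v'\le v$, the cost is at least $G(v')+s(v-v')$, with equality exactly for $z'\in[p_i,z]$, by \eqref{eq:ray}. On $[0,\beta_n]$ this bound is a strictly convex quadratic with vertex $\beta$. So $P_\beta z$ is the unique best point with $h_i\le v'\le v$. When $\beta\ge h_i$, the same bound excludes $v'<h_i$.

Finally suppose that $\beta<h_i$ and $v'<h_i$. Then $P_\beta z=p_i$ and $|z-p_i|\le\beta_n-\beta$. By \eqref{eq:sep} and \eqref{eq:Gprime}, the cost of $z'$ exceeds that of $p_i$ by at least
\[
s\big(1-(1+\delta)(1-\delta)\big)|z'-p_i|-2s|z-p_i|\ge s\big(\delta^3-2(\beta_n-\beta)\big)>0.
\]
This proves the claim.

Integrating against optimal plans, we see that $\mu^\beta=(P_\beta)_\#\mu_n$ is the unique minimizer of $\ip{\ell_{n+1}}{\mu}+sW(\mu,\mu_n)$. Also $W^2/2\tau\ge sW-\tau s^2/2$, with equality at $W=\tau s$, and $W(\mu^\beta,\mu_n)=\tau s$ by \eqref{eq:front}. So $\mu^\beta$ is the unique solution of \eqref{eq:gen}.
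\end{proof}

\begin{remark}[An open set of data]\label{rem:open}
Let $\Omega=[0,1]$ and $\lambda=0$. Suppose that $\mu_0$ and $\mu_*$ have positive continuous densities, that $\mu_0([0,z])<\mu_*([0,z])$ on $(0,1)$, and that $\ell_0\in C^2$ has $\ell_0'>0$ and $\ell_0''>0$. Then $\mu_0=\Phi_\#\mu_*$ for an increasing map with $\Phi(z)>z$.

Steps 3 and 4 apply with $\psi(z)=z$, $\nu=\delta_0$, $G_0=\ell_0$ and $s=G_{n+1}'(\beta_{n+1})$. Indeed $G_{n+1}$ is strictly convex on $[0,\beta_n]$, its derivative exceeds $-s$, and the case $v'<h_i$ does not occur. Since $s\ge\ell_0'(0)$, the limit reaches $\delta_0$ in finite time. These data contain a set that is open for the uniform norm of the densities and the $C^2$ norm of $\ell_0$, does not depend on $\tau$, and accumulates at the equilibrium.
\end{remark}

\begin{remark}[A fast discriminator]
Consider the update $\ell_{n+1}=e^{-\Gamma\tau}\ell_n+\Gamma\tau a_n\varphi_n$, which relaxes to the best response at a large rate $\Gamma$. Replacing $(\ell,\tau)$ by $(\ell/\sqrt\Gamma,\sqrt\Gamma\tau)$ gives our scheme with $\lambda=\sqrt\Gamma$. So collapse occurs for every $\Gamma$. In the original time its rate is $(\sqrt{\Gamma^2+4\Gamma}-\Gamma)/2$, which increases to $1$ as $\Gamma\to\infty$.
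\end{remark}

\begin{remark}[Permanent collapse]
Let $\Omega=\R/\mathbb Z$, $\mu_*$ uniform and $\lambda=0$. For an integer $M\ge2$ put $\tau=2/M$ and $\Delta=\tau/4$. Let $Y=1/4-j\Delta$ on $(j\Delta,(j+1)\Delta)$ for $0\le j<M$, and extend it by $Y(z+1/2)=-Y(z)$. Then
\[
\mu_n=\delta_{n\Delta},\qquad\ell_n'=-Y(\cdot-(n-1)\Delta)
\]
is the only training sequence with its initial data.

Indeed $a_n=1/4$, and the only potential is $-d(\cdot,n\Delta)$. The difference $Y(z)-Y(z+\Delta)$ equals $\Delta$ on $(0,1/2)$ and $-\Delta$ on $(1/2,1)$, which gives \eqref{eq:update}. The function $\ell_{n+1}+d(\cdot,n\Delta)/4$ is minimal exactly on $[n\Delta,(n+1)\Delta]$. As in Step 4, a solution of \eqref{eq:gen} is carried by that interval and lies at distance $\Delta$ from $\mu_n$, so it is $\delta_{(n+1)\Delta}$.

The limit $\mu_t=\delta_{t/4}$ is a single Dirac mass for all time. It resembles the rotation among modes observed in~\cite{metz}.
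\end{remark}

\section{Discussion and conclusion}

In the ideal W-GAN, stability is decided by the second order behavior of the ground metric. Under {\bf(A)} the generator essentially moves by jumps, and the energy law of the oscillator holds. Without {\bf(A)}, a moving atom can create energy.

The argument of~\cite{turinici} is directed against stationary collapsed states, and our solutions are not stationary. They do contradict the conclusion drawn there, since they collapse with unlimited capacity, a vanishing learning rate and exact steps.

Some questions remain open. We have not shown that collapse is generic, and Remark~\ref{rem:open} gives an open set of data only in dimension one. The flows in part 2 of Theorem~\ref{thm:main} use a choice among potentials, and on a general space we do not claim that they are limits of the scheme. The threshold $\tau_0$ in Corollary~\ref{cor:scheme} is not explicit. Finite networks and sampling noise are outside the model.

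\appendix
\section{Appendix}

\subsection{Regularity of the dual flows}\label{app:reg}

Fix a dual flow on a bounded time interval, and let $C$ be a Lipschitz constant of $t\mapsto\ell_t$.

\begin{lemma}\label{lem:mono}
The function $f(t)=s_t-Ct$ is nonincreasing.
\end{lemma}

\begin{proof}
By \eqref{G}, for $r<t$,
\[
\int_r^ts_u^2\,du=\ip{\ell_r}{x_r-x_t}-\int_r^t\ip{\ell_u-\ell_r}{dx_u}\le\int_r^t\big(s_r+C(u-r)\big)s_u\,du .
\]
So for every $r$ there are $u>r$ arbitrarily close to $r$ with $f(u)\le f(r)$. The set $\{u\in[r,t]:f(u)\le f(r)\}$ is compact by lower semicontinuity. Its maximum must therefore be $t$.
\end{proof}

\begin{lemma}\label{lem:chain}
Assume {\bf(A)}. For all $M,\eta>0$ there is $\rho\in(0,1)$ with the following property. Let $z_0,\dots,z_n\in\Omega$, $d_k=d(z_k,z_{k+1})$ and $l_j=\sum_{k<j}d_k$. Suppose that $l_n\le M$, that $0\le\theta_0\le\dots\le\theta_n\le M$, and that
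\[
d(z_i,z_j)\ge\big(1-(\theta_j-\theta_i)\big)(l_j-l_i)-\rho\qquad(i<j).
\]
Then $\sum_{k:\,d_k<\rho}d_k\le\eta$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $\rho\to0$. Along a subsequence the sets $\{(l_j,z_j,\theta_j)\}_j$ converge in Hausdorff distance to a compact set $S\subset[0,M]\times\Omega\times[0,M]$. Let $K$ be its first projection. The $\rho$-neighborhood of $\{l_j\}_j$ has measure at least $\eta$. So does every neighborhood of $K$, and hence $|K|\ge\eta$.

Any two points $(l,z,\theta)$ and $(l',z',\theta')$ of $S$ satisfy $d(z,z')\le|l-l'|$. Thus $z=\gamma(l)$ for a $1$-Lipschitz map $\gamma$. If $l<l'$, they also satisfy
\[
\theta\le\theta',\qquad d(z,z')\ge\big(1-(\theta'-\theta)\big)(l'-l).
\]
Choose one value $\theta(l)$ for each $l\in K$, and extend $\theta$ to a bounded nondecreasing function on $[0,M]$. It is differentiable almost everywhere. So for some $\kappa$ the closed set
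\[
\{l\in K:\ |\theta(l')-\theta(l)|\le\kappa|l'-l|\text{ for all }l'\}
\]
has positive measure. Restricted to it, $\gamma$ is nearly straight, contrary to {\bf(A)}.
\end{proof}

\begin{lemma}\label{lem:diff}
Under {\bf(A)}, the curve $t\mapsto x_t\in\mathcal F$ is differentiable almost everywhere.
\end{lemma}

\begin{proof}
By \eqref{G}, the derivative exists and vanishes at almost every point of $\{s=0\}$. By lower semicontinuity it then suffices to consider a compact interval $I$ on which $s\ge s_->0$.

Take a uniform partition $(t_k)$ of $I$ of mesh $h$, and use the index $k$ for values at time $t_k$. Glue optimal plans into a random chain $(Z_k)$, so that $Z_k$ has law $\mu_k$ and $d_k=d(Z_k,Z_{k+1})$ has mean $W(\mu_k,\mu_{k+1})$. By \eqref{eq:slope}, every term of
\[
e=\sum_k\big(s_kd_k-\ell_k(Z_k)+\ell_k(Z_{k+1})\big)
\]
is almost surely nonnegative. By \eqref{G}, and because $s$ has bounded variation,
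\[
\E e\le\sum_ks_k\int_{t_k}^{t_{k+1}}s_u\,du+\sum_k\ip{\ell_k}{x_{k+1}-x_k}\longrightarrow0\qquad(h\to0).
\]
A summation by parts gives $s_-\sum_kd_k\le e+C_1$, where $C_1=D(2\sup_I\|\ell\|+C|I|)$.

Put $\theta_k=(f(t_0)-f(t_k))/s_-$, which is bounded and nondecreasing by Lemma~\ref{lem:mono}. For $i<j$,
\begin{align*}
s_i\,d(Z_i,Z_j)\ge\ell_i(Z_i)-\ell_i(Z_j)
&\ge\sum_{i\le k<j}\big(s_k-C(t_k-t_i)\big)d_k-e\\
&\ge s_i\big(1-(\theta_j-\theta_i)\big)\sum_{i\le k<j}d_k-e .
\end{align*}
Fix $\eta>0$. Lemma~\ref{lem:chain} applies on the event $\{e\le s_-\rho\}$, with $M$ and $\rho$ independent of $h$. The complementary event contributes at most $(\E e+C_1\mathbb P(e>s_-\rho))/s_-$ to the expected length, and this tends to zero. Thus, for small $h$,
\[
\E\sum_kd_k\mathbf 1_{d_k<\rho}\le2\eta .
\]

Let $\Pi:\Omega\to\Omega$ be a Borel map with finite range and $d(\Pi z,z)\le\eta\rho$. Let $w^h$ be the piecewise affine curve starting at $0$ with increments
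\[
w^h_{k+1}-w^h_k=\E\big[(\delta_{\Pi Z_{k+1}}-\delta_{\Pi Z_k})\mathbf 1_{d_k\ge\rho}\big].
\]
Each increment differs in norm from $x_{k+1}-x_k$ by at most $\E[d_k\mathbf 1_{d_k<\rho}]+2\eta\,\E d_k$. So the $w^h$ are equi-Lipschitz curves in one finite dimensional space. A limit $w$ is differentiable almost everywhere, and $x-w$ has total variation at most $2\eta(1+\int_Is)$.

As $\eta\to0$, the derivatives $\dot w$ are therefore Cauchy in $L^1(I;\mathcal F)$. Hence $x$ is a primitive of a Bochner integrable function, and is differentiable almost everywhere.
\end{proof}

\subsection{Instability along a nearly straight set}\label{app:unstable}

We prove part 2 of Theorem~\ref{thm:main}. The generator will be an atom that runs along the set and crosses each gap by a gradual transfer of mass.

Translate $K$ so that $0\in K$ is a density point. Restrict it to $[0,b]$, with $b\in K$ small, and identify it with its image in $\Omega$. The target is $\mu_*=\delta_0$. The notation $o(1)$ refers to $b\to0$ and is uniform in all positions and times.

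We have $|[0,\xi]\setminus K|=o(1)\xi$ for $\xi\le b$, and each reduction of $K$ below preserves this. A \emph{gap} is a component $(p,p')$ of $[0,b]\setminus K$. Its length is $g=p'-p=o(1)p$. Functions on $K$ are extended affinely over the gaps of the current set $K$. In particular $\rho$ denotes the extension of $d(\cdot,0)|_K$ to $[0,b]$.

\medskip\noindent\emph{Step 1: making $\rho$ increasing.}
The function $f(\xi)=\rho(\xi)-(1-\sqrt b)\xi$ satisfies $f'\le\sqrt b$ and $f(\xi)\ge\sqrt b\,\xi-2\kappa\xi^2$. Its running maximum $f^*$ is locally constant outside the closed set $S=\{f=f^*\}$. Hence $\sqrt b\,|S\cap[0,\xi]|\ge f(\xi)$, which gives $|[0,\xi]\setminus S|\le2\kappa\sqrt b\,\xi$. Replace $K$ by $K\cap S$, and $b$ by the maximum of this set. Since $f$ is nondecreasing on $S$, we now have $1-o(1)\le\rho'\le1$.

\medskip\noindent\emph{Step 2: making every gap a steepest jump.}
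On $K$ let $\Theta(\xi)=e^{-8\kappa\xi}/(8\kappa)$. For $p<w$ in $K$ let $R(p,w)=(\Theta(p)-\Theta(w))/d(p,w)$. For small $b$, near straightness gives
\begin{equation}\label{eq:R}
1-4\kappa(w-p)\le e^{8\kappa p}R(p,w)\le1-2\kappa(w-p).
\end{equation}
For each gap $(p,p')$ let $J(p)$ maximize $R(p,\cdot)$ on $K\cap[p',b]$. By \eqref{eq:R}, $J(p)-p\le2g$.

Some disjoint family of the intervals $(p,J(p))$ covers all the gaps. For finitely many gaps, proceed from left to right and select $(p,J(p))$ whenever the gap starting at $p$ is not yet covered. A gap of length $g$ can be covered only by intervals issued from gaps of length at least $g/2$, and these are finite in number. A diagonal argument therefore gives the general case.

Remove the selected intervals from $K$. They are exactly the gaps of the new set. Put $\theta=R(p,p')$ on $[p,p')$ for each new gap, and $\theta(\xi)=e^{-8\kappa\xi}$ elsewhere. Then $\theta=1+o(1)$, $\Theta'=-1+o(1)$ and
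\begin{equation}\label{eq:steep}
\Theta(p)-\Theta(w)\le\theta(p)\,d(p,w)\qquad(p,w\in K).
\end{equation}
For $z\in\Omega$ let $\pi(z)$ be the largest $\zeta\in[0,b]$ such that
\begin{equation}\label{eq:pi}
\rho(\zeta)\le d(z,0),\qquad\Theta(p)-\Theta(\zeta)\le\theta(p)\,d(p,z)\quad\text{for all }p\in K.
\end{equation}
By \eqref{eq:steep}, $\pi$ is the identity on $K$. It is an infimum of $(1+o(1))$-Lipschitz functions, so it is $(1+o(1))$-Lipschitz.

\medskip\noindent\emph{Step 3: the generator.}
Fix $\omega>0$ and $B$, independently of $b$, with
\begin{equation}\label{eq:omega}
\omega^2+\lambda\omega<1<2\omega^2+\lambda\omega,\qquad B=2+6(\lambda+1/\omega)/\omega .
\end{equation}
On $(0,b]$ define
\[
m(\xi)=\exp\Big(B\sum_{\text{gaps with }p'>\xi}\frac g{p'}\Big),\qquad
A(\xi)=\omega\int_0^\xi\frac{d\zeta}{m(\zeta)},
\]
and let $U$ be a primitive of $m\Theta'$. The function $m$ is nonincreasing, is constant on each $[p,p')$, and satisfies $m(p')=e^{-Bg/p'}m(p)$. These drops will compensate for the speed lost in the gaps. Since $m(\xi/2)=(1+o(1))m(\xi)$, we have $A(\xi)m(\xi)=(1+o(1))\omega\xi$.

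Let $\chi=1$ on $K$ and $\chi=d(p,p')/g$ on a gap. Define $\bar s=Am\theta$ on $K$. On a gap, continue $\bar s$ from its value at $p$ by the equation
\begin{equation}\label{eq:gap}
\bar s'=-\lambda\chi-\rho\rho'/\bar s .
\end{equation}
As $g=o(1)p$, we have $\bar s=(1+o(1))\omega\xi$ everywhere, and $|\bar s'|\le2(\lambda+1/\omega)$ on the gaps.

Choose $\xi_0\in K$ with $0<\xi_0<b$. Define $\xi=\xi(t)$ by $t=\int_{\xi_0}^{\xi}\chi/\bar s$, until $\xi=b$. Thus $\dot\xi=\bar s/\chi=(1+o(1))\omega\xi$. Let $\nu_\zeta=\delta_\zeta$ for $\zeta\in K$, extended affinely over the gaps, and set $\mu_t=\nu_{\xi(t)}$. Then $a_t=\rho(\xi)$. For $\|\varphi\|\le1$, the Lipschitz function $\zeta\mapsto\ip{\varphi}{\nu_\zeta}$ has derivative at most $\chi$ in absolute value. Therefore $W(\mu_r,\mu_t)\le\int_r^t\bar s(\xi(u))\,du$.

\medskip\noindent\emph{Step 4: the discriminator.}
Let $\xi^+$ be the first point of $K$ in $[\xi,b]$, and let $k=\frac d{dt}A(\xi)+\lambda A(\xi)\ge0$. Define
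\[
v_t(z)=\min\Big\{a_t\,d(z,0),\ a_t\,\rho(\xi^+)+k\big(U(\pi(z)\vee\xi^+)-U(\xi^+)\big)\Big\}.
\]
The Lipschitz constant of the second entry is at most
\[
(1+o(1))\,k\,m(\xi)=(1+o(1))(\omega^2+\lambda\omega)\xi<a_t,
\]
by \eqref{eq:omega}. Also $v_t=a_t\,d(\cdot,0)$ at $0$ and on the support of $\mu_t$. So $v_t/a_t$ is a potential of $x_t$. Consequently \eqref{D} holds for
\[
\ell_0=A(\xi_0)\,U(\pi\vee\xi_0),\qquad
\ell_t=e^{-\lambda t}\Big(\ell_0+\int_0^te^{\lambda u}v_u\,du\Big),
\]
where the integral is taken pointwise.

Define $F_t$ on $[0,b]$ by the same integral formula, with $F_0(\zeta)=A(\xi_0)U(\zeta\vee\xi_0)$ and with $v_t$ replaced by
\[
\bar v_t(\zeta)=a_t\,\rho(\zeta\wedge\xi^+)+k\big(U(\zeta\vee\xi^+)-U(\xi^+)\big).
\]
By \eqref{eq:pi}, $v_t\ge\bar v_t\circ\pi$, with equality on $K$. Hence
\begin{equation}\label{eq:compare}
\ell_t\ge F_t\circ\pi\ \text{ on }\Omega,\qquad\ell_t=F_t\ \text{ on }K.
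\end{equation}
The function $F_t$ is affine on the gaps. Its derivative has the following properties almost everywhere.
\begin{enumerate}
\item[(i)] For $\zeta>\xi^+$, $F_t'(\zeta)=A(\xi)m(\zeta)\Theta'(\zeta)$, by the choice of $k$.
\item[(ii)] If $\xi$ lies in a gap, then $F_t'=-\bar s(\xi)\chi=(\bar s(\xi)/\theta)\Theta'$ on that gap. Indeed, this holds when $\xi$ enters the gap, and by \eqref{eq:gap} both sides solve $\dot y=-\lambda y+a_t\rho'$.
\item[(iii)] For $\zeta<\xi$, let $t_\zeta$ be the time at which $\zeta$ was reached, with $t_\zeta=0$ if $\zeta<\xi_0$. At that time $F'(\zeta)\le0$, and afterwards $\bar v_u'(\zeta)\le a_u$. So
\[
F_t'(\zeta)\le H(\zeta):=\int_{t_\zeta}^te^{-\lambda(t-u)}a_u\,du .
\]
\end{enumerate}

\medskip\noindent\emph{Step 5: verification of \eqref{G}.}
Let $p$ be the last point of $K$ in $[0,\xi]$, and write $\bar s=\bar s(\xi)$. We claim that
\begin{equation}\label{eq:claim}
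\ell_t(p)-\ell_t(z)\le\bar s\,d(p,z)\qquad(z\in\Omega).
\end{equation}

Suppose first that $\pi(z)\ge p$. By \eqref{eq:compare} and \eqref{eq:pi}, it suffices to show that $-F_t'\le(\bar s/\theta(p))|\Theta'|$ on $(p,b)$. If $\xi\in K$, this follows from (i) and the monotonicity of $m$. If $\xi$ lies in a gap $(p,p')$, it follows from (i), (ii) and the estimate
\begin{align*}
A(\xi)m(p')&\le\big(A(p)m(p)+\omega g\big)e^{-Bg/p'}\le A(p)m(p)+\omega g-B\omega g/2\\
&=A(p)m(p)-3(\lambda+1/\omega)g\le\bar s/\theta(p).
\end{align*}

Suppose now that $\pi(z)<p$. The function $H$ is nonnegative and nonincreasing. Its mean over $(\pi(z),p)$ is thus at most its mean over $(0,p)$, which is at most
\[
\frac1p\int_0^\xi H=\frac1p\int_0^te^{-\lambda(t-u)}a_u\,\xi(u)\,du\le(1+o(1))\frac{\xi}{\lambda+2\omega}.
\]
We also have $p-\pi(z)\le(1+o(1))d(p,z)$ and $\bar s=(1+o(1))\omega\xi$. Since $1/(\lambda+2\omega)<\omega$ by \eqref{eq:omega}, property (iii) and \eqref{eq:compare} give \eqref{eq:claim} for small $b$.

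In a gap, (ii) gives $\ell_t(p)-\ell_t(p')=\bar s\,d(p,p')$. By the triangle inequality, \eqref{eq:claim} then holds at $p'$ as well. So $\slope(\mu_t,\ell_t)\le\bar s$, by \eqref{eq:slope}.

Finally $\ip{\ell_t}{\nu_\zeta}=F_t(\zeta)$. For almost every $t$ the right derivative of $F_t$ at $\xi(t)$ is $-\bar s\chi$: use (ii) in the gaps, and (i) at the Lebesgue points of $U'$ in $K$. Hence
\[
\lim_{h\downarrow0}\ip{\ell_t}{x_t-x_{t+h}}/h=\bar s\chi\dot\xi=\bar s^2,
\]
and Remark~\ref{rem:crit} gives \eqref{G}.

Fix $b$ small enough for all the estimates above; this choice does not depend on $\xi_0$. We have built a dual flow with $a_0+\|\ell_0\|\le3\xi_0$ that reaches $a=\rho(b)\ge b/2$. Proposition~\ref{prop:limit} extends it to all times. Since $\xi_0$ can be arbitrarily small, the proof is complete.\qed

\end{document}
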